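\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Reg}}
\DeclareMathOperator*{\Av}{Av}
\newcommand{\cf}{\theta^{\rm cf}}
\newcommand{\lng}{{\rm long}}
\newcommand{\sht}{{\rm short}}

\title{Sharp second order bounds on the estimation error\\
for regenerative MCMC algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regenerative MCMC algorithms estimate an expectation from i.i.d.\ blocks of a
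trajectory. For a simulation of nominal length $n$, {\L}atuszy\'nski, Miasojedow
and Niemiro proved bounds which imply that the mean square error times the
expected cost is at most $\sigma^2(1+n_0/n)^2$. Here $\sigma^2$ is the asymptotic
variance and $n_0$ is a moment of the block length. Under the same assumptions we
construct estimators for which the coefficient of $n_0/n$ is arbitrarily close to
$2/3$ instead of $2$, and we prove that no sequential procedure based on the block
sums and lengths can go below $2/3$. For each fixed chain our correction term is
$o(1/n)$, and it is $O(1/n^2)$ if the block length has a third moment. These two
rates are also attained by an exactly unbiased estimator. In the unbiased class
the optimal worst case coefficient is $2$.
\end{abstract}

\section{Introduction}

Consider the task of computing the mean $\theta$ of a function $f$, not
necessarily bounded, under a distribution which can be sampled only through a
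Markov chain. A user of Markov chain Monte Carlo (MCMC) needs to know how much
accuracy a given amount of simulation buys. To first order the answer is given by
the asymptotic variance $\sigma^2$. A guarantee for finite samples must also
control the next term.

When regeneration times can be observed, such a guarantee is the main theorem of
{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN09}. They run the chain up to
the first regeneration time $L\ge n$, take the sample average $\hat\theta$ and
obtain
\begin{equation}\label{eq:LMN}
 \E(\hat\theta-\theta)^2\le\frac{\sigma^2}{n^2}\,\E L,\qquad \E L\le n+n_0,
\end{equation}
where $n_0=\E\tau^2/\E\tau-1$ and $\tau$ is the length of a block. The product of
the mean square error (MSE) and the expected cost is thus at most
$\sigma^2(1+2n_0/n+n_0^2/n^2)$. For this estimator the bound cannot be lowered,
even if $\tau$ is bounded (Section~\ref{sec:ex}). We ask what the best bound is
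when both the stopping rule and the estimator may be chosen freely.

First, in Section~\ref{sec:main}, we divide the simulation into $k$ independent
runs and correct the overshoot of each run by means of the others.
Theorem~\ref{th:main} replaces the coefficient $2$ by $\frac23\cdot\frac k{k-1}$.
It also shows that only blocks of length comparable to $n$ contribute to the term
of order $1/n$. The second part of the theorem gives an exactly unbiased version
with explicit constants. The assumptions are those of \cite{LMN09}, and neither
estimator needs to know $\sigma^2$ or $n_0$.

Next, in Section~\ref{sec:conf}, we apply the unbiased version to confidence
intervals.

Finally, we show that the constants are optimal. Section~\ref{sec:low1} proves the
lower bound $2/3$ for arbitrary procedures and Section~\ref{sec:low2} proves the
lower bound $2$ for unbiased ones. Section~\ref{sec:ex} contains an example.
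Earlier work, and the ideas we borrow from it, are discussed in
Section~\ref{sec:disc}.

\section{Regenerative simulation}\label{sec:reg}

Let $P$ be a $\pi$-irreducible Markov kernel on a Polish space, with invariant
probability $\pi$. Let $\pi(|f|)<\infty$ and $\theta:=\pi(f)$.

\begin{ass}[Small set]\label{as:small}
For some set $J$ with $\pi(J)>0$, some $\beta>0$ and some probability measure
$\nu$ we have $P(x,\cdot)\ge\beta\nu(\cdot)$ for all $x\in J$.
\end{ass}

Start the chain from $X_0\sim\nu$. The splitting construction \cite{AN,Num} gives
regeneration times $0=T_0<T_1<\cdots$, which we suppose to be observable, for
instance by the method of \cite{MTY}. The pairs $(\Xi_j,\tau_j)$, where
\[
 \tau_j:=T_j-T_{j-1},\qquad \Xi_j:=\sum_{i=T_{j-1}}^{T_j-1}f(X_i),
\]
are i.i.d. By Kac's theorem \cite[Theorem 10.0.1]{MT}, $m:=\E\tau_1$ is finite and
$\E\Xi_1=m\theta$.

\begin{ass}[Moments]\label{as:mom}
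The following two quantities are finite:
\[
 \sigma^2:=\frac{\E(\Xi_1-\theta\tau_1)^2}{m},\qquad
 n_0:=\frac{\E\,\tau_1(\tau_1-1)}{m}.
\]
\end{ass}

For an integer $x\ge1$ put $R(x):=\min\{j:T_j\ge x\}$ and $\Delta(x):=T_{R(x)}-x$.
A \emph{run at level $x$} consists of the first $R(x)$ blocks. Its length is
$L:=T_{R(x)}$, its sum is $Y:=\Xi_1+\dots+\Xi_{R(x)}$ and its centred sum is
$S:=Y-\theta L$. Since $R(x)$ is a bounded stopping time, Wald's identities give,
as in \cite{LMN09},
\begin{equation}\label{eq:wald}
 \E L=m\,\E R(x),\qquad \E S=0,\qquad \E S^2=\sigma^2\,\E L .
\end{equation}
Independent runs can be cut one after another from a single trajectory.

A \emph{procedure} is a rule, the same for all chains, which reads the pairs
$(\Xi_j,\tau_j)$ one at a time, stops after a finite number $R\ge1$ of them and
returns an estimate $H$. It may use independent random numbers. Its cost is
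$N:=T_R$. We measure its quality by the product $\E(H-\theta)^2\,\E N$ or, if
$\sigma>0$, by the \emph{regret}
\[
 \Reg_n:=\Big(\frac{n}{\sigma^2}\,\E(H-\theta)^2-1\Big)+\Big(\frac{\E N}{n}-1\Big).
\]
This is the relative excess of the error plus the relative excess of the cost. The
inequalities \eqref{eq:LMN} give $\Reg_n\le 2n_0/n$.

\section{Main Theorem}\label{sec:main}

Fix integers $k\ge3$ and $\ell\ge1$ and let $n:=k\ell$. Let $(Y_i,L_i)$,
$i=1,\dots,k$, be independent runs at level $\ell$, with centred sums $S_i$ and
relative overshoots $\delta_i:=L_i/\ell-1$. For a set $A$ of runs put
$\hat\theta_A:=\sum_AY_h/\sum_AL_h$. The subscript $-ij$ denotes all runs other
than $i$ and $j$, and $\Av$ denotes the average over the $k(k-1)$ ordered pairs
$i\ne j$. Both our estimators are built from the cross-fitted average
\begin{equation}\label{eq:cf}
 \cf:=\Av_{i\ne j}\Big[(1-\delta_j)\frac{Y_i}{\ell}
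          +\delta_i\delta_j\,\hat\theta_{-ij}\Big].
\end{equation}

\paragraph{The estimator $\check\theta$.}
Call a run \emph{long} if $\delta_i>1/2$ and \emph{short} otherwise. Perform the
runs in order. If all $k$ are short, return $\check\theta:=\cf$. If run $i$ is the
first long one, put
\begin{equation}\label{eq:a}
 \eta:=\frac1{24k},\qquad a:=\min\{(1-\eta)(1+\delta_i),\,k\},\qquad
 j_i:=\max\{i-1,\lceil k-a\rceil\}.
\end{equation}
Stop after $j_i+1$ runs in total, let $A$ consist of the $j_i$ runs other than
run $i$, and return
\[
 \check\theta:=\frac ak\,\frac{Y_i}{L_i}+\Big(1-\frac ak\Big)\hat\theta_A .
\]
If $j_i=0$ then $a=k$ and the second term is absent. Since $a>1$, at most $k$ runs
are used. Let $\check N$ be the cost.

\paragraph{The estimator $\tilde\theta$.}
We first define an auxiliary estimator $G$. Let $x_0:=n$. As long as $x_j>0$,
perform a new run $(Y^{(j)},L^{(j)})$ at level $x_j$ and set
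\[
 x_{j+1}:=\begin{cases}2L^{(j)}&\text{with probability }
                 q_j:=(L^{(j)}-x_j)/(2L^{(j)}),\\
               0&\text{otherwise.}\end{cases}
\]
The sequence is absorbed at zero. Put
\[
 G:=\frac1n\sum_{j:\,x_j>0}(-1)^j(x_j+x_{j+1})\frac{Y^{(j)}}{L^{(j)}} .
\]
Now perform all $k$ runs in \eqref{eq:cf} and let
\[
 \rho:=\Av_{i\ne j}\delta_i\delta_j,\qquad
 \theta^\circ:=\rho^{-1}\Av_{i\ne j}\delta_i\delta_j\,\hat\theta_{-ij},
\]
with $\theta^\circ:=0$ if $\rho=0$. Draw $K$ from the Poisson law with mean
$\rho$, generate independent copies $G_1,\dots,G_K$ of $G$ and return
\[
 \tilde\theta:=\cf+\sum_{h=1}^K(G_h-\theta^\circ).
\]
Let $\tilde N$ be the total cost.

The bounds involve a truncated version of $n_0$, namely
\[
 n_1:=\frac1m\,\E\big[\tau_1(\tau_1-1)\min\{\tau_1/\ell,1\}\big]\le n_0 .
\]

\begin{thm}\label{th:main}
Let Assumptions \ref{as:small} and \ref{as:mom} hold.
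\begin{itemize}
\item[(i)] There is a constant $C_k$, depending on $k$ only, such that for every
$\ell\ge1$ we have $n\le\E\check N\le n+kn_0$ and
\[
 \E(\check\theta-\theta)^2\le\frac{\sigma^2}{\E\check N}
 \Big(1+\frac23\cdot\frac{k}{k-1}\cdot\frac{\min\{n_0,3n_1\}}{n}
        +C_k\frac{n_0^2}{n^2}\Big).
\]
\item[(ii)] For every $\ell\ge1$ we have $\E\tilde\theta=\theta$. If
$\ell\ge4n_0$, then $n\le\E\tilde N\le n+\frac43kn_0$ and
\[
 \E(\tilde\theta-\theta)^2\le\frac{\sigma^2}{\E\tilde N}
 \Big(1+2\cdot\frac{k}{k-1}\cdot\frac{n_1}{n}+13k^2\frac{n_0^2}{n^2}\Big).
\]
\end{itemize}
\end{thm}

\begin{cor}\label{cor:minimax}
As $b/n\to0$ with $b\ge1$,
\[
 \inf_{\rm procedures}\ \sup_{n_0\le b}\ \Reg_n=\Big(\frac23+o(1)\Big)\frac bn .
\]
The supremum is over all chains and functions which satisfy Assumptions
\ref{as:small} and \ref{as:mom} with $\sigma>0$ and $n_0\le b$.
\end{cor}

\begin{rem}
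For a fixed chain and fixed $k$, dominated convergence gives $n_1\to0$ as
$n\to\infty$. Also $n_1\le k\E\tau_1^3/(mn)$. Both factors in parentheses are
therefore $1+o(1/n)$, and they are $1+O(1/n^2)$ if $\E\tau_1^3<\infty$. They do
not depend on $f$.
\end{rem}

\begin{rem}
The comparison with \eqref{eq:LMN} is made at equal expected cost. Our $k$ runs
overshoot by more than a single run does, but the extra steps are not wasted: the
expected cost stands in the denominator of the bound, whereas in \eqref{eq:LMN} it
stands in the numerator. The gain concerns $n$ large relative to $n_0$. We do not
evaluate $C_k$, so numerical guarantees should be taken from part (ii).
\end{rem}

Throughout the proof we write $z:=n_0/\ell$ and $\mu:=\E\delta_1$. We need the
following facts about the overshoot. The first two go back to Lorden \cite{Lor}.
All three are proved in Appendix~\ref{app}.

\begin{prop}\label{pr:over}
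For every level $x$ we have $\E\Delta(x)\le n_0$; in particular $\mu\le z$.
Moreover,
\[
 \E(\delta_1^2+\delta_1)\le z(1+\mu),\qquad \E\delta_1^2\le n_1/\ell+z^2 .
\]
\end{prop}

Since $Y_i/\ell=\theta(1+\delta_i)+S_i/\ell$ and
$\Av(1-\delta_j)(1+\delta_i)=1-\rho$, we have
\begin{equation}\label{eq:err}
 \cf-\theta=\Av_{i\ne j}(1-\delta_j)\frac{S_i}{\ell}
   +\Av_{i\ne j}\delta_i\delta_j(\hat\theta_{-ij}-\theta).
\end{equation}
The first term is handled by the next lemma. Its factor $(1-\E\delta_1)^2$ will
cancel, to first order, the factor $(1+\E\delta_1)^2$ which causes the loss in
\eqref{eq:LMN}.

\begin{lem}\label{le:U}
Let $(s_i,\delta_i)$, $i\le k$, be any i.i.d.\ square integrable pairs with
$\E s_1=0$. Then $U:=\Av s_i(1-\delta_j)$ has mean zero and
\[
 \E U^2\le\frac{\E s_1^2}{k}\Big[(1-\E\delta_1)^2+\frac{2\Var\delta_1}{k-1}\Big].
\]
\end{lem}

\begin{proof}
Let $\epsilon_j:=\delta_j-\E\delta_1$. Then
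$U=(1-\E\delta_1)k^{-1}\sum_i s_i+\Av s_i\epsilon_j$. The two terms are centred
and orthogonal. The second moment of the last one is
$[\E s_1^2\,\E\epsilon_1^2+(\E s_1\epsilon_1)^2]/(k(k-1))$. Apply the
Cauchy--Schwarz inequality to $\E s_1\epsilon_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
At most $k$ runs are used, so $\E\check N\le n+kn_0$. If there is a long run then
$\check N\ge\ell(a+j_i)\ge n$, and otherwise $\check N\ge n$ is clear. If
$\sigma=0$ the error vanishes. Let $\sigma>0$ and normalise:
\[
 s_i:=\frac{S_i}{(\E S_1^2)^{1/2}},\qquad
 e:=\frac{\ell(\check\theta-\theta)}{(\E S_1^2)^{1/2}},\qquad
 e_A:=\frac{\sum_As_h}{\sum_A(1+\delta_h)} .
\]
The number $\kappa$ of runs used is a stopping time, so
$\E\check N=\ell(1+\mu)\E\kappa$. By \eqref{eq:wald},
\begin{equation}\label{eq:Q}
 Q:=\sigma^{-2}\,\E(\check\theta-\theta)^2\,\E\check N=(1+\mu)^2\,\E\kappa\;\E e^2 .
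\end{equation}
In this proof the constants implicit in $O(\cdot)$ depend on $k$ only. In every
case $|e|\le2\sum_{h\le k}|s_h|$, so $Q\le4k^3(1+z)^2$. This proves the claim for
$z>1/4$. From now on $z\le1/4$.

\emph{Step 1: moments.}
Let $p:=\PP(\delta_1>1/2)$ and $\gamma:=\E[s_1^2;\lng]\in[0,1]$. By
Proposition~\ref{pr:over}, $p\le2\mu\le2z\le1/2$ and $\E\delta_1^2\le z$. Let
$\E'$ refer to runs conditioned to be short. This conditioning does not increase
the moments of $\delta_1$. Since $\E[s_1;\sht]=-\E[s_1;\lng]$,
\begin{equation}\label{eq:cond}
 \E's_1^2=\frac{1-\gamma}{1-p},\qquad
 |\E's_1|\le\frac{\sqrt{p\gamma}}{1-p}=O(\sqrt{z\gamma}).
\end{equation}
Let $A$ be a nonempty set of at most $k$ independent runs, each either
unconditioned or conditioned to be short. Denote averages over $A$ by bars. Then
$|e_A|\le|\bar s|$ and $|e_A-\bar s|\le|\bar s|\bar\delta$. By \eqref{eq:cond} and
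the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eA}
 \E e_A^2\le\frac1{|A|}+O(z),\qquad \E e_A=O(\sqrt z).
\end{equation}

\emph{Step 2: all runs are short.}
By \eqref{eq:err}, on this event $e=U+V$, where $U=\Av s_i(1-\delta_j)$ and
$V=\Av\delta_i\delta_je_{-ij}$. Jensen's inequality and independence give
$\E'V^2=O(z^2)$. Let $\bar\delta_{-h}$ be the mean of the $\delta_j$ with
$j\ne h$. By symmetry,
\[
 \E'UV=\frac1k\sum_{h=1}^k
   \E'\big[s_h(1-\bar\delta_{-h})\,\delta_1\delta_2\,e_{-12}\big].
\]
A term with $h\ge3$ is at most $\mu^2\E'|s_he_{-12}|=O(z^2)$ in absolute value.
The term with $h=1$ equals
\[
 \E'[s_1\delta_1]\cdot\E'\big[\delta_2(1-\bar\delta_{-1})e_{-12}\big].
\]
The first factor is $O(\sqrt z)$. Given run 2, the mean of
$(1-\bar\delta_{-1})e_{-12}$ is $O(\sqrt z)$, by \eqref{eq:eA} and because
$\E'|\delta_he_{-12}|=O(\sqrt z)$ for $h\ge3$. So the second factor is
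$O(z^{3/2})$. The term with $h=2$ is the same, and hence $\E'UV=O(z^2)$.

Next write $U=U_0+(1-\bar\delta)\E's_1$, where $U_0$ is formed from the centred
variables $s_i-\E's_1$ and $\bar\delta$ is the mean over all runs. We have
$\E'U_0=0$ and $\E'[\bar\delta U_0]=O(\sqrt z)$, so \eqref{eq:cond} gives
$\E'U^2=\E'U_0^2+O(z\sqrt\gamma)$. Apply Lemma~\ref{le:U} to $U_0$ and multiply by
the probability $(1-p)^k$. With $\omega:=z^2+z\sqrt\gamma$ we get
\begin{align}
 k\,\E[e^2;\text{all short}]
 &\le(1-p)^{k-1}(1-\gamma)\Big[(1-\E'\delta_1)^2+\frac{2\E'\delta_1^2}{k-1}\Big]
      +O(\omega)\notag\\
 &=1-\gamma-(k-1)p+\E\Big[\frac{2\delta_1^2}{k-1}-2\delta_1;\sht\Big]+O(\omega).
 \label{eq:short}
\end{align}

\emph{Step 3: there is a long run.}
Regard $a$, $u:=k-a$ and $j_1,\dots,j_k$ in \eqref{eq:a} as functions of the
relative overshoot $\delta$ of a long run. Put $t:=1+\delta$ and interpret $0/0$
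as $0$. If run $i$ is the first long one, then
\[
 e=\frac{a}{kt}\,s_i+\frac uk\,e_A .
\]
Condition on run $i$ and on the first $i-1$ runs being short. The set $A$ is then
fixed and \eqref{eq:eA} applies. Since $(a/t)^2\le1-\eta$, the conditional mean of
$e^2$ is at most
\[
 \frac{(1-\eta)s_i^2}{k^2}+\frac{u^2}{k^2j_i}+O(z)+O(\sqrt z)\,|s_i| .
\]
Integrate, use $\E[|s_1|;\lng]\le\sqrt{p\gamma}$ and sum over $i$:
\begin{equation}\label{eq:long}
 k\,\E[e^2;\text{some run is long}]\le(1-\eta)\gamma
   +\frac1k\sum_{i=1}^k\E\Big[\frac{u^2}{j_i};\lng\Big]+O(\omega).
\end{equation}
The same decomposition gives
\begin{equation}\label{eq:kappa}
 \frac{\E\kappa}{k}=1+\frac1k\sum_{i=1}^k\E[j_i+1-k;\lng]+O(z^2).
\end{equation}

\emph{Step 4: the product.}
Insert \eqref{eq:short}--\eqref{eq:kappa} and $(1+\mu)^2=1+2\E\delta_1+O(z^2)$ in
\eqref{eq:Q}. The probability $p$ and the expectations on the right hand sides are
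all $O(z)$. Their products with one another and with $\gamma$ are therefore
$O(\omega)$. The terms $\pm2\E[\delta_1;\sht]$ cancel, and we obtain
\begin{equation}\label{eq:Q2}
 Q\le1-\eta\gamma+\E\Big[\frac{2\delta_1^2}{k-1};\sht\Big]+\E[\Lambda;\lng]
      +O(z^2+z\sqrt\gamma),
\end{equation}
where
\[
 \Lambda:=2\delta-2(k-1)+\frac1k\sum_{i=1}^k\Big(j_i+\frac{u^2}{j_i}\Big)
   =2(t-a)+\frac Dk,\qquad D:=\sum_{i=1}^k\frac{(j_i-u)^2}{j_i}.
\]
For any constant $C$ we have $Cz\sqrt\gamma-\eta\gamma\le C^2z^2/(4\eta)$. So the
terms of \eqref{eq:Q2} which contain $\gamma$ contribute at most $O(z^2)$.

\emph{Step 5: the loss caused by a long run.}
We show that
\begin{equation}\label{eq:Lambda}
 \Lambda\le\frac{2(\delta^2+\delta)}{3(k-1)}\qquad\text{for }\delta>1/2 .
\end{equation}
If $a=k$, then $u=0$ and $j_i=i-1$. Hence
$\Lambda=2\delta-\frac32(k-1)\le2\delta^2/(3(k-1))$, by the inequality between the
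arithmetic and geometric means.

Let $a<k$ and $\phi:=\lceil u\rceil-u=a-\lfloor a\rfloor$. The $\lceil u\rceil$
indices with $i-1<\lceil u\rceil$ contribute $\phi^2$ to $D$ in total. For the
remaining indices, $j_i-u$ takes the values $\phi,\phi+1,\dots,a-1$, whose sum is
$[a(a-1)+\phi(1-\phi)]/2$, and $(j_i-u)/j_i\le(a-1)/(k-1)\le1$. We claim that
\[
 D\le\frac{k\,a(a-1)}{2(k-1)} .
\]
For $a<2$ this holds because $D=\phi^2k/(k-1)$ and $\phi=a-1\le a/2$. For
$2\le a<k$ we have $(a-1)(k+1-a)\ge k-1$, and so
\[
 D\le\phi+\frac{a(a-1)^2}{2(k-1)}
  \le\frac{a(a-1)(k+1-a)}{2(k-1)}+\frac{a(a-1)^2}{2(k-1)}
  =\frac{k\,a(a-1)}{2(k-1)} .
\]
Finally $a(a-1)\le t\delta$ and $2(t-a)=t/(12k)\le t\delta/(6(k-1))$. Since
$\frac12+\frac16=\frac23$ and $t\delta=\delta^2+\delta$, \eqref{eq:Lambda}
follows.

The inequality $3\delta^2\le\delta^2+\delta$ holds exactly for short runs. Hence
\eqref{eq:Q2} and \eqref{eq:Lambda} give
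\[
 Q\le1+\frac{2}{3(k-1)}\,\E\min\{\delta_1^2+\delta_1,\,3\delta_1^2\}+O(z^2).
\]
By Proposition~\ref{pr:over} the expectation is at most
$\min\{n_0,3n_1\}/\ell+3z^2$. Substituting $\ell=n/k$ ends the proof.
\end{proof}

We turn to the unbiased estimator. The auxiliary estimator $G$ is efficient only
up to a factor of two. This is enough, because it is called with probability at
most $\mu^2$.

\begin{lem}\label{le:G}
The expected cost of $G$ is at most $n+4n_0$. Moreover $\E G=\theta$ and
$\Var G\le2\sigma^2(n+4n_0)/n^2$.
\end{lem}

\begin{proof}
Since $q_j\le1/2$, we have $\PP(x_j>0)\le2^{-j}$. Given run $j$ and its past, the
mean of $x_{j+1}$ is $L^{(j)}-x_j$. Hence $\E x_{j+1}\le2^{-j}n_0$, and the
expected cost is $\sum_j(\E x_j+\E x_{j+1})\le n+4n_0$.

The sum $\sum_j(-1)^j(x_j+x_{j+1})$ telescopes to $n$. Therefore
\[
 n(G-\theta)=\sum_{j\ge0}(-1)^j\,\ind(x_j>0)\,W_jS^{(j)},\qquad
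 W_j:=\frac{x_j+x_{j+1}}{L^{(j)}},
\]
where $S^{(j)}$ is the centred sum of run $j$. Given this run and its past, $W_j$
has mean $1$ and variance $4q_j(1-q_j)\le1$. By \eqref{eq:wald} the summands are
martingale differences with second moments at most
$2\sigma^2\E[L^{(j)};x_j>0]$. These bounds add up to $2\sigma^2$ times the
expected cost. The series thus converges in $L^2$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
By \eqref{eq:err},
\[
 \tilde\theta-\theta=\Av_{i\ne j}(1-\delta_j)\frac{S_i}{\ell}
  +(\rho-K)(\theta^\circ-\theta)+\sum_{h=1}^K(G_h-\theta).
\]
The first term is centred and Lemma~\ref{le:U} applies to it, with
$\E(S_1/\ell)^2/k=\sigma^2(1+\mu)/n$. The second term is centred given the $k$
runs. By Jensen's inequality, independence and \eqref{eq:wald}, its second moment
is
\[
 \E\rho(\theta^\circ-\theta)^2\le\E\,\delta_1\delta_2(\hat\theta_{-12}-\theta)^2
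 \le\mu^2\,\frac{\sigma^2(1+\mu)}{(k-2)\ell}\le3\mu^2(1+\mu)\frac{\sigma^2}{n}.
\]
The third term is centred given the runs and $K$. Its second moment is
$\mu^2\Var G$, because $\E K=\E\rho=\mu^2$. The three terms are therefore square
integrable, centred and orthogonal. So $\E\tilde\theta=\theta$ and, with
$c:=1+4n_0/n$, for every $\ell\ge1$,
\begin{align*}
 F&:=\frac{n\Var\tilde\theta}{\sigma^2}
   \le(1+\mu)\Big[(1-\mu)^2+\frac{2\Var\delta_1}{k-1}+3\mu^2\Big]+2c\mu^2,\\
 1&\le\frac{\E\tilde N}{n}\le1+\mu+c\mu^2 .
\end{align*}

Now let $z\le1/4$. Then $c\le4/3$ and the bound on the cost follows. Put
$w:=2n_1/((k-1)\ell)$, so that $w\le z$. Proposition~\ref{pr:over} gives
$2\Var\delta_1/(k-1)\le w+z^2-\mu^2$. Hence
\[
 (1+\mu)F\le1+(1+z)^2(w+3z^2)+\tfrac83(1+z)z^2
 \le1+w+\big(\tfrac94+\tfrac{75}{16}+\tfrac{10}3\big)z^2\le1+w+10.3z^2 .
\]
The right hand side is less than $2$, and
$\E\tilde N/n\le(1+\mu)(1+\frac43z^2)$. We conclude that
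$F\,\E\tilde N/n\le1+w+13z^2$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bound is Theorem~\ref{th:low1} below. For the upper bound use
$\check\theta$ with $\ell=\lceil n/k\rceil$. Since $b\ge1$, the ratio
$x:=\E\check N/n$ lies in $[1,1+2kb/n]$. With $Q$ as in \eqref{eq:Q},
\[
 \Reg_n=\frac{Q-1}{x}+\frac{(x-1)^2}{x}
 \le\frac23\cdot\frac k{k-1}\cdot\frac bn+(C_k+4k^2)\frac{b^2}{n^2}.
\]
Divide by $b/n$, let $b/n\to0$ and then let $k\to\infty$.
\end{proof}

\section{Confidence estimation}\label{sec:conf}

Suppose we want an error of at most $\varepsilon$ with probability at least
$1-\alpha$, and bounds $\sigma^2\le\bar\sigma^2$ and $n_0\le b$ are known. Under a
Doeblin or a drift condition such bounds are computed in \cite{LMN09}. Take $k=3$
and $n\ge12b$. Independent copies $\tilde\theta_1,\dots,\tilde\theta_l$ have mean
$\theta$ and variance at most
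\[
 v:=\frac{\bar\sigma^2}{n}\Big(1+\frac{3b}{n}+\frac{117b^2}{n^2}\Big).
\]
As there is no bias, Catoni's estimator \cite{Cat} applies directly. We recall the
argument. Let $\psi(x):=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and
$\lambda:=\varepsilon/(v+\varepsilon^2)$, and let $\theta^*$ be the root of
$\sum_i\psi(\lambda(\tilde\theta_i-\theta^*))=0$. From $e^{\psi(x)}\le1+x+x^2/2$
and Markov's inequality,
\[
 \PP(\theta^*\ge\theta+\varepsilon)
 \le\Big(1-\lambda\varepsilon+\frac{\lambda^2(v+\varepsilon^2)}2\Big)^l
 \le\exp\Big(-\frac{l\varepsilon^2}{2(v+\varepsilon^2)}\Big).
\]
The other tail is symmetric, so $l=\lceil2(1+v/\varepsilon^2)\log(2/\alpha)\rceil$
copies suffice. If $n$ is of order $1/\varepsilon$, the expected total cost is at
most
\[
 l(n+4b)\sim2\,\frac{\bar\sigma^2}{\varepsilon^2}\log\frac2\alpha
 \qquad(\varepsilon\to0).
\]
As $\alpha\to0$, the constant $2$ is that of the normal approximation. The median
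construction in \cite{LMN09} has about $19.34$ in its place.

\section{Optimality I -- arbitrary procedures}\label{sec:low1}

Both lower bounds use one family of chains, indexed by an integer $M\ge1$ and by
$p\in[0,1)$. The state space is the real line together with $M$ extra points
$o_1,\dots,o_M$. Let $\nu$ give mass $p$ to $o_1$ and distribute mass $1-p$ on the
line according to $N(0,1)$. From $o_i$ with $i<M$ the chain moves to $o_{i+1}$.
From any other state it regenerates according to $\nu$. A block is thus either the
path $o_1,\dots,o_M$, with probability $p$, or a single real number, and
\begin{equation}\label{eq:family}
 m=1+p(M-1),\qquad n_0=pM(M-1)/m .
\end{equation}

\begin{thm}\label{th:low1}
Let $n\ge1$ be an integer and $0<b\le n/3$. Every procedure, even one which
depends on $n$ and $b$, satisfies
\[
 \sup_{n_0\le b}\Reg_n\ge\frac23\cdot\frac bn-3\,\frac{b^2}{n^2}.
\]
\end{thm}

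\begin{proof}
Put $r:=b/n$, $d:=\lfloor3n/2\rfloor$, $M:=d+1$, $p:=b/(d(d+1))$ and $y:=np$. Then
$n_0\le b$ and $pd\le2r/3$. Also $y\le r/2\le1/6$, because $d(d+1)\ge2n^2$. Let
$f(x)=\theta+x$ on the line and $f(o_i)=\theta$. Then $\sigma^2=(1-p)/m$ for every
$\theta$. We average the regret over the prior $\theta\sim N(0,1/\lambda)$.

Given $\theta$, let $\xi_1,\xi_2,\dots$ be i.i.d.\ $N(\theta,1)$. The observed
pairs arise from $(\xi_1,1),(\xi_2,1),\dots$ by replacing each one, independently
with probability $p$, by $(M\theta,M)$. Let $R_0\le\infty$ be the time at which
the procedure would stop on the unaltered sequence. If $R_0=j$, then with
probability $(1-p)^j$ the procedure sees no replacement, and the posterior
variance of $\theta$ is then $1/(j+\lambda)$. In any case it does not stop before
$R_0$ or the first replacement, whichever comes first. Since $\E N=m\E R$, the
prior mean of $\Reg_n+2$ is at least $m\,\E h(R_0)/(1+\lambda)$, where
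\[
 h(j):=\frac nj(1-p)^{j-1}+\frac{1-(1-p)^j}{np},\qquad h(\infty):=\frac1{np}.
\]
Letting $\lambda\to0$ we get $\sup\Reg_n+2\ge m\inf_jh(j)$.

We use $(1-p)^{j-1}\ge1-p(j-1)$ and $1-(1-p)^j\ge pj-p^2j(j-1)/2$. The second term
of $h$ is increasing, so $h(j)\ge3-9y/2\ge2$ for $j\ge3n$. For $x:=j/n\le3$,
\[
 h(j)\ge x+\frac1x-p\,g(x),\qquad g(x):=n-\frac1x+\frac{nx^2-x}{2}.
\]
Here $x+1/x\ge2+(x-1)^2/3$, $g(1)=\frac32(n-1)$ and
\[
 g(x)-g(1)=(x-1)\Big[\frac1x+\frac{n(x+1)-1}{2}\Big]\le3n|x-1| .
\]
Minimising over $|x-1|$ shows that $h(j)\ge2-\frac32p(n-1)-7y^2$ for all $j$.
Since $m=1+pd\le11/9$,
\[
 \sup\Reg_n\ge p\Big(2d-\frac32(n-1)\Big)-\frac32\,pd\,y-7my^2
 \ge p\Big(2d-\frac32(n-1)\Big)-3r^2 .
\]
The first term on the right is at least $2r/3$ if and only if
$2(d-3n/2)^2+2d\le9n/2$. This holds for our choice of $d$.
\end{proof}

\section{Optimality II -- unbiased procedures}\label{sec:low2}

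Since $n_1\le n_0$, the estimator $\tilde\theta$ satisfies the hypotheses of the
next theorem with $c=2k/(k-1)$. The infimum of the attainable values of $c$ is
therefore $2$. In this sense removing the bias triples the worst case second order
term.

\begin{thm}\label{th:low2}
Fix an integer $n\ge1$ and positive constants $b,c,C$. Suppose that, whenever
Assumptions \ref{as:small} and \ref{as:mom} hold with $n_0\le b$, a procedure
satisfies
\begin{equation}\label{eq:hyp}
 \E H=\theta,\qquad \E N\le n+Cn_0,\qquad
 \Var H\cdot\E N\le\sigma^2\Big(1+c\,\frac{n_0}{n}+C\frac{n_0^2}{n^2}\Big).
\end{equation}
Then $c\ge2$.
\end{thm}

\begin{proof}
In the family \eqref{eq:family} let $f$ be the indicator of $o_1$. The $\Xi_j$ are
Bernoulli($p$) variables, $\theta=p/m$ and $\Xi_j-\theta\tau_j=(\Xi_j-p)/m$. Thus
$\sigma^2=p(1-p)/m^3$. Put $Z:=\sum_{j\le R}(\Xi_j-p)$. By Wald's identities,
$\E Z=0$ and $\E Z^2=p(1-p)\E R$.

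We first show that, for each $M$ and almost every $p$ with $n_0\le b$,
\begin{equation}\label{eq:info}
 \E HZ=p(1-p)\frac{d\theta}{dp}=\frac{p(1-p)}{m^2}.
\end{equation}
For a binary word $w$ of length $r$ with $|w|$ ones, let
$\mathcal L_p(w):=p^{|w|}(1-p)^{r-|w|}$ and
$H_w:=\E[H\,\ind(R=r)\mid(\Xi_1,\dots,\Xi_r)=w]$. The number $H_w$ does not depend
on $p$, and $\theta=\sum_wH_w\mathcal L_p(w)$. Further,
$\sum_w|H_w\,\partial_p\mathcal L_p(w)|\le\E|HZ|/(p(1-p))$. This is locally
bounded in $p$, by \eqref{eq:hyp} and the Cauchy--Schwarz inequality. Fubini's
theorem shows that $\theta$ is an indefinite integral of
$\sum_wH_w\partial_p\mathcal L_p(w)=\E HZ/(p(1-p))$, which gives \eqref{eq:info}.

Next we find what the procedure does if it reads only pairs $(0,1)$. This
behaviour depends neither on $p$ nor on $M$. For $p=0$ we have $\theta=\sigma=0$,
so the output must be $0$ almost surely. Now take $M=1$ and some $p$ for which
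\eqref{eq:info} holds. Then $n_0=0$, and \eqref{eq:hyp} forces equality in
$(\E HZ)^2\le\Var H\cdot\E Z^2$. Hence $H-p=Z/\E R$ almost surely. If only zeros
are read, this says $R=\E R$. So on zeros the procedure stops at a deterministic
time $s$, and $1\le s\le n$.

Finally take $M=s+1$, so that $m=1+sp$, and let $p\to0$ along values for which
\eqref{eq:info} holds. Let $B$ be the event that $\Xi_j=1$ for some $j\le s$. Let
$R_1$ be the first such $j$, with $R_1=s$ outside $B$. Then $R_1\le R$, and $H=0$
outside $B$. Since $\E N\ge s(1-p)^s$, \eqref{eq:hyp} gives $\E H^2\le p/s+O(p^2)$.
Therefore
\[
 \E\Big(H-\frac{\ind_B}{s}\Big)^2=\E H^2-\frac{2\theta}{s}+\frac{\PP(B)}{s^2}
 =O(p^2).
\]
The variable in parentheses vanishes outside $B$, and $\PP(B)=O(p)$. By the
Cauchy--Schwarz inequality,
\[
 \E HR_1=\frac1s\,\E[R_1;B]+O(p^{3/2})=\frac{s+1}{2}\,p+o(p).
\]
Let $Z_1:=\sum_{j\le R_1}(\Xi_j-p)=\ind_B-pR_1$. By optional stopping, $Z_1$ and
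$Z-Z_1$ are centred and orthogonal. So $Z^*:=Z_1-(Z-Z_1)$ is centred and has the
same variance as $Z$. Using \eqref{eq:info},
\[
 \E HZ^*=2(\theta-p\,\E HR_1)-\frac{p(1-p)}{m^2}=p\,\big(1-sp+o(p)\big).
\]
The Cauchy--Schwarz inequality for $H-\theta$ and $Z^*$, together with
$\E N=m\E R$, yields
\[
 \frac{\Var H\cdot\E N}{\sigma^2}\ge\frac{m^4(\E HZ^*)^2}{p^2(1-p)^2}
 =1+2(s+1)p+o(p).
\]
On the other hand $n_0=s(s+1)p+O(p^2)$. Comparison with \eqref{eq:hyp} gives
$c\ge2n/s\ge2$.
\end{proof}

\section{Example}\label{sec:ex}

We show that a finer analysis of the single run average $\hat\theta$ could not
have led to Theorem~\ref{th:main}. Take the family \eqref{eq:family} with $M\ge2$,
and let $f$ be the indicator of $o_1$. Let $n=jM+1$ and $p=1-q$, where $q\to0$.
Then
\[
 \theta\to1/M,\qquad \sigma^2\sim q/M^3,\qquad n_0\to M-1,\qquad \E L\to n+M-1 .
\]
With probability $(j+1)q+O(q^2)$, exactly one of the first $j+1$ blocks has length
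one. In that case $L=n$ and $\hat\theta=j/n$, so the error tends to $-1/(nM)$.
Hence
\[
 \liminf_{q\to0}\frac{\E(\hat\theta-\theta)^2}{\sigma^2}\ge\frac{(j+1)M}{n^2}
 =\frac{n+M-1}{n^2}.
\]
Both inequalities in \eqref{eq:LMN} thus become equalities in the limit, and MSE
times cost, divided by $\sigma^2$, tends to $(1+(M-1)/n)^2$.

For the same chains $n_0\le M$ and $n_1\le M^2/\ell$. If $k=3$ and
$n=3\ell\ge12M$, Theorem~\ref{th:main}\,(ii) bounds the corresponding ratio for
$\tilde\theta$ by $1+126M^2/n^2$. For $M=10$ and $n=10011$, the excess over $1$ is
about $1.8\cdot10^{-3}$ for $\hat\theta$ and at most $1.3\cdot10^{-4}$ for
$\tilde\theta$.

\section{Connections with other results}\label{sec:disc}

\subsection{Bounds on the mean square error}
The closest results are \eqref{eq:LMN} and its restatement in \cite{LMN12}. The
use of Wald's identities together with Lorden's inequality comes from these
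papers. In \cite{LMN13} the method is extended to averages of fixed length. That
result does not need observed regenerations, but it involves moments of the block
sums of $|f-\theta|$, and its relative correction to the MSE is of order
$n^{-1/2}$.

Completing the block in progress at time $n$ was proposed by Meketon and
Heidelberger \cite{MH} to reduce the bias. Awad and Glynn \cite{AG} derive second
order expansions of the MSE for this estimator and for the time average. These are
limit statements about a fixed process, while Theorem~\ref{th:main} is uniform in
the chain and in $f$. We are not aware of an earlier determination of the
constants in Corollary~\ref{cor:minimax} and Theorem~\ref{th:low2}. Our lower
bounds concern procedures as defined in Section~\ref{sec:reg}. They do not
restrict methods which exploit the analytic form of $P$ or $f$.

\subsection{Unbiased estimation}
The existence of unbiased estimators of $\pi(f)$ is not new. Glynn and Rhee
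\cite{GR} construct them for positive Harris chains, and obtain the square root
rate for bounded $f$ when the block length has a moment of order above two. The
regenerative estimator of Blanchet, Glynn and Pei \cite{BGP} has finite variance
and cost under moments of order above three. Randomised series for functions of a
mean are studied in \cite{BCG,MKJ}. Coupling gives unbiased estimators which are
efficient to first order, both for MCMC \cite{JOA} and for importance sampling
\cite{DJKW}. The latter paper also combines them with robust mean estimators, as
we do in Section~\ref{sec:conf}. What Theorem~\ref{th:main}\,(ii) adds is an
explicit second order term, under second moments only, whose coefficient
approaches the optimal one.

\subsection{Sources of the methods}
Correcting one part of a sample by means of another is an old device in ratio
estimation \cite{Mic}, now called cross-fitting. Lemma~\ref{le:U} is an instance
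of Hoeffding's decomposition \cite{Hoe}. The estimator $G$ is a randomly truncated
Neumann series in the manner of von Neumann and Ulam \cite{FL}. The product of
variance and cost is the efficiency measure of \cite{GW}, and regret of the above
kind is standard in sequential estimation \cite{Rob}. Section~\ref{sec:low1} uses
the classical Bayes argument with a diffuse normal prior. Identity \eqref{eq:info}
underlies Wolfowitz's sequential information inequality \cite{Wol}, whose cases of
equality for Bernoulli trials were studied by DeGroot \cite{DeG}.

\appendix
\section{Proof of Proposition \ref{pr:over}}\label{app}

The first part is Lorden's argument \cite{Lor} in discrete time. Write
$\Delta=\Delta(\ell)$. As $x$ runs through $T_{j-1}+1,\dots,T_j$, the overshoot
$\Delta(x)$ runs through $\tau_j-1,\dots,0$. Summing over $1\le x\le T_{R(\ell)}$
gives
\[
 2\sum_{x=1}^{\ell-1}\Delta(x)+\Delta(\Delta+1)=\sum_{j=1}^{R(\ell)}\tau_j(\tau_j-1).
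\]
By Wald's identity the right hand side has mean $n_0(\ell+\E\Delta)$. A run at
level $x$ followed by a run at level $\ell-x$ reaches level $\ell$, so
$\E\Delta\le\E\Delta(x)+\E\Delta(\ell-x)$. The first term on the left therefore
has mean at least $(\ell-1)\E\Delta$, and
\[
 \ell\,\E\Delta+\E\Delta^2\le n_0(\ell+\E\Delta).
\]
Division by $\ell^2$ gives $\E(\delta_1^2+\delta_1)\le z(1+\mu)$. Since
$\E\Delta^2\ge(\E\Delta)^2$, we also get $\E\Delta\le n_0$. The level $\ell$ was
arbitrary.

For the last inequality, suppose the final block of the run has length $t$. Then
$\Delta\le t-1$, and the block starts in $\{\max(\ell-t,0),\dots,\ell-1\}$. This
set consists of $x=\min\{t,\ell\}$ consecutive integers. Restarting at the first
regeneration time inside it, we see that it contains on average at most
$\E R(x)\le(x+n_0)/m$ regeneration times. The block which starts at any one of
them has length $t$ with probability $\PP(\tau_1=t)$, independently of the past.
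Hence
\[
 \E\Delta^2\le\frac1m\,\E\big[(\tau_1-1)^2(\min\{\tau_1,\ell\}+n_0)\big]
 \le\ell n_1+n_0^2 .
\]
Division by $\ell^2$ completes the proof. \qed

\end{document}
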